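\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Quasi-linear discrete convolution without trees,\\ and sharp lower bounds for plane wave methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Plane wave methods, such as Averseng's Sparse Bessel Decomposition, write a kernel matrix as a sum of plane waves plus a sparse correction. They need no tree, but cost about $N^{4/3}$ operations for $N$ points on a plane curve. We remove this loss by allowing the correction to be non-local. With $O(\log N)$ randomly rotated and dilated periodic grids, the expected cost at accuracy $\eps$ is $N\operatorname{polylog}(N/\eps)$, precomputation included. This holds in any fixed dimension $d\ge2$, for every asymptotically smooth kernel and every set of points with mutual distances between $N^{-O(1)}$ and $1$. For the Laplace kernel we also prove two optimality results. First, for uniform random points on a $C^2$ boundary, and $L$ cubic grids chosen independently of the points with polynomially bounded weights, the best exponent of $N$ is $1+1/(2L(d-1)+1)$. Second, in the regime of small cutoff radius and high accuracy, we find the order of the least number of plane waves, with arbitrary complex frequencies, that a local correction requires. For a box we find the leading constant. In that regime, no choice of frequencies improves the exponent $4/3$ if the correction is local.
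\end{abstract}

\section*{Introduction}

Each iteration of a boundary element solver is dominated by sums of the form
\begin{equation}\label{conv}
q_k=\sum_{l=1}^{N}G(z_k-z_l)f_l,\qquad k\in\{1,\dots,N\}.
\end{equation}
Here $z_1,\dots,z_N$ are $N\ge 2$ distinct points of $\R^d$, $d\ge2$, forming a set of diameter at most $1$. The kernel $G$ is singular at the origin, and we put $G(0)=0$. The Fast Multipole Method \cite{GR} and the dual-space multilevel kernel splitting of \cite{JG} evaluate \eqref{conv} in essentially linear time by organizing the points in an adaptive tree.

A second family of methods replaces the tree by Fourier transforms. One chooses a sum of plane waves and a sparse matrix $D$ such that
\begin{equation}\label{format}
G(z_k-z_l)\approx\Gt(z_k-z_l)+D_{kl},\qquad
\Gt(x)=\sum_{\nu=1}^{N_\xi}\hat\omega_\nu e^{ix\cdot\xi_\nu}.
\end{equation}
The first term is applied with the Non Uniform Fast Fourier Transform (NUFFT) \cite{DR,PST}. This describes the fast summation of \cite{PSN}, the Sparse Cardinal Sine Decomposition \cite{AA}, and the Sparse Bessel Decomposition (SBD) of Averseng \cite{Av}, which is our starting point. Mesh Ewald methods \cite{HE,ESP} and the precorrected FFT \cite{PW,GM} have the same structure.

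In all these methods $D$ is \emph{local}: it corrects the pairs closer than some cutoff $a$. This works well when the points fill a volume, and less well on a boundary. On a plane curve there are about $a^{-2}$ frequencies and $aN^2$ close pairs. Accordingly, up to logarithms, the SBD costs $N^{4/3}$ on-line after $N^2$ off-line, or $N^{3/2}$ for both \cite[Theorem 1]{Av}. On surfaces in $\R^3$ the same balance gives $N^{6/5}$, which is also the best exponent of the FFT-based method of \cite{BK}. For strongly clustered points the cost becomes quadratic. It is natural to ask whether this is the price of having no tree, and whether better frequencies would help.

We show that the loss comes from the locality of $D$. Let us call \emph{grid} of period $\ell>0$ and size $(2m+1)^d$ a sum of plane waves with frequencies
\[
\frac{2\pi}{\ell}\,Q\nu,\qquad \nu\in\{-m,\dots,m\}^d,
\]
where $Q$ is a rotation. A grid is applied by one pair of ordinary NUFFTs, at a cost that does not depend on $\ell$. When $\Gt$ is a sum of grids, $N_\xi$ is the sum of their sizes. We will use periods much smaller than the diameter of the cloud. Some distant pairs then interact by mistake, and $D$ removes these interactions.

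We assume that $G$ is asymptotically smooth, in the following sense. There are $A\ge1$, $s\ge0$ and $\kappa\ge0$ such that, for all multi-indices $\beta$ and $0<|x|\le 2\sqrt d$,
\begin{equation}\label{hyp}
|\partial^\beta G(x)|\le A^{1+|\beta|}\Big(\kappa+\frac{|\beta|}{|x|}\Big)^{|\beta|}\,\frac{1+|\log|x||}{|x|^{s}}.
\end{equation}
This covers the Laplace, Stokes and Riesz kernels and their derivatives, with $\kappa=0$, and the Helmholtz kernels of wavenumber $\kappa$ (Remark \ref{rem:helm}). We count operations in exact real arithmetic. An evaluation of $G$, of an elementary function, of an integer part, or of the spline cutoff of Section \ref{sec:grids} counts as one operation.

\begin{theorem}\label{thm:main}
Let $G$ satisfy \eqref{hyp} with $\kappa\le N^{1/d}$, and let the mutual distances of the points lie in $[\delta,1]$, where $\delta>0$. For $0<\eps\le1/2$, put
\[
J=\Big\lceil\log_2\frac{4\sqrt d}{\delta}\Big\rceil,\qquad
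p=\log\frac{(2+\kappa)J2^{sJ}}{\eps}.
\]
There is a random sum $\Gt$ of at most $J$ grids, each of size at most $CNp^d$, whose law depends on the points only through $N$ and $\delta$, with the following properties.
\begin{itemize}
\item[(i)] There is a matrix $D$ for which \eqref{format} holds up to $\eps$ for all $k,l$, and whose number of non-zero entries satisfies $\E\nnz(D)\le CJN$.
\item[(ii)] The weights and the matrix $D$ are computed in an expected number of operations at most $CJNp^d\log(Np)$.
\item[(iii)] For any vector $f$, the sums \eqref{conv} are then evaluated with error at most $\eps\sum_l|f_l|$ in $C\big(JNp^d\log(Np)+\nnz(D)\big)$ operations.
\end{itemize}
The constant $C$ depends only on $d$, $A$ and $s$. The error bounds hold for every outcome of the random choice.
\end{theorem}

Nothing is assumed about the distribution of the points. For example, take $G=\log|x|$ in the plane, a fixed $\eps$, and $\delta\ge N^{-O(1)}$. Then both the off-line and the on-line part cost $O(N(\log N\log\log N)^2)$ in expectation.

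The next result determines what a bounded number of grids can achieve on a boundary. From now on, the \emph{Laplace kernel} is the usual radial solution of $-\Delta G=\delta_0$.

\begin{theorem}\label{thm:grids}
Let $G$ be the Laplace kernel. Let the points be independent and uniformly distributed on the boundary $\Gamma$ of a $C^2$ domain of diameter at most $1$. Fix $L\ge1$ and $0<\eps\le1/2$, and put
\[
\theta=\frac1{2L(d-1)+1}.
\]
\begin{itemize}
\item[(i)] There is a random sum $\Gt$ of $L$ grids, independent of the points and with $\sum|\hat\omega_\nu|\le N^{O(1)}$, which together with a correction $D$ evaluates \eqref{conv} with error at most $\eps\sum_l|f_l|$. The expected storage and the expected off-line and on-line costs are $O(N^{1+\theta}\log^{d+1}N)$.
\item[(ii)] Let $\alpha,\eta>0$. For $N$ large enough, every sum $\Gt$ of $L$ grids that is independent of the points and has $\sum|\hat\omega_\nu|\le N^\alpha$ satisfies
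\[
N_\xi+\E\,\#\big\{(k,l):k\ne l,\ |(G-\Gt)(z_k-z_l)|>\eps\big\}\ge N^{1+\theta-\eta},
\]
the expectation being taken over the points.
\end{itemize}
\end{theorem}

The pairs counted in (ii) are those that $D$ must correct, wherever they lie. On a curve, one grid gives the exponent $4/3$, a second grid lowers it to $6/5$, and no bounded number of such grids is quasi-linear.

The frequencies of the SBD lie on circles and do not form a grid. Our last result allows any frequencies, and determines how sparse $\Gt$ can be when the correction is local. Let $B_r$ be the open ball of radius $r$ centered at $0$, and let $\Omega$ be a non-empty bounded open set. We denote by $\mathcal N(a,\eps)$ the least $N_\xi$ for which some $\hat\omega_\nu\in\mathbb C$ and $\xi_\nu\in\mathbb C^d$ give $|G-\Gt|\le\eps$ on $(\Omega-\Omega)\setminus B_a$. Let $V(\Omega)$ be the infimum of the covolumes of the lattices that meet $\overline\Omega-\overline\Omega$ only at $0$.

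\begin{theorem}\label{thm:count}
Let $G$ be the Laplace kernel and $\lambda=\log(a^{2-d/2}/\eps)$. As $a\to0$ and $\lambda\to\infty$, with no relation between the two rates,
\[
|\Omega|-o(1)\ \le\ \frac{\mathcal N(a,\eps)}{|B_1|\,\big(\lambda/(2\pi a)\big)^d}\ \le\ V(\Omega)+o(1).
\]
The same bounds hold if the error is measured in $L^2((\Omega-\Omega)\setminus B_a)$. For a box, $V(\Omega)=|\Omega|$, so the quotient converges.
\end{theorem}

On the planar annulus $a\le|x|<1$ considered in \cite{Av}, $\Omega$ is a disc of diameter $1$ and $V(\Omega)\le\sqrt3/2$. Thus $\mathcal N(a,\eps)$ lies asymptotically between $1/16=0.0625$ and $\sqrt3/(8\pi)<0.069$ times $a^{-2}\log^2(a/\eps)$. The lower bound persists when accuracy is required only for pairs of points of a connected boundary. Corollary \ref{cor} deduces that the term $|\log\eps|^{2/3}N^{4/3}$ in \cite[Theorem 1]{Av} is unavoidable for local corrections at high accuracy. The closest earlier statement we know is that the prolate splitting of \cite{JG,ESP} minimizes a relative truncation error among radial splittings with a prescribed ball of frequencies \cite[Lemma 3.2]{JLL}. In Theorem \ref{thm:count} the frequencies are themselves unknowns.

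Several ingredients come from elsewhere. Splitting a kernel into dyadic scales is the basis of multilevel summation \cite{BL,JG}. Folding particles into smaller periodic boxes is used in cosmology to measure power spectra at high frequency \cite{CJNP}. Computing a convolution modulo a random prime and subtracting a list of false positives is a technique from the 3SUM problem \cite{Ca,KPS}, of which our correction is a continuous analogue. Periodization along a random lattice is Nazarov's device \cite{Na}, extended to $\R^d$ by Jaming \cite{Ja}. To our knowledge, these ideas had not been combined to make \eqref{format} quasi-linear. We do not claim a lower operation count than tree methods, we do not treat wavenumbers beyond $N^{1/d}$, and we report no numerical experiments.

Section \ref{sec:summary} outlines the algorithm. We construct the grids in Section \ref{sec:grids} and the correction in Section \ref{sec:coll}. In Section \ref{sec:cost} we add up the costs and obtain Theorems \ref{thm:main} and \ref{thm:grids}(i). Sections \ref{sec:lowgrids} and \ref{sec:count} prove Theorems \ref{thm:grids}(ii) and \ref{thm:count}.

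\numberwithin{equation}{section}

\section{Summary of the algorithm}\label{sec:summary}

Consider the part of $G$ that lives at distance about $h$ from the origin, and periodize it with period about $th$. Its Fourier series needs about $(tp)^d$ terms, whatever the value of $h$. A pair of points receives a wrong contribution only if its difference lies within about $h$ of a non-zero period. For a random lattice this has probability $O(t^{-d})$, whatever the pair. With $t\approx N^{1/d}$, each scale therefore needs $O(Np^d)$ frequencies and $O(N)$ corrections.

\paragraph{Off-line part}
\begin{itemize}
\item[] \textbf{Random choice:} Draw one rotation $Q$ from the Haar measure and, independently, one number $v$ uniformly in $[1,2]$.
\item[] \textbf{Weights:} Split $G$ into pieces $g_1,\dots,g_L$ of decreasing supports and a close remainder. Periodize $g_j$ along a lattice $\Lambda_j=\ell_jQ\Z^d$, with $\ell_j$ proportional to $v$, and interpolate it by one FFT.
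\item[] \textbf{Correction matrix:} For each $j\ge2$, sort the points into cells modulo $\Lambda_j$. List the pairs that become neighbors only after this folding. Store in $D$ the opposite of their contribution, and add the close remainder.
\end{itemize}

\paragraph{On-line part}
\begin{itemize}
\item[] \textbf{Plane waves:} For each $j$, apply a NUFFT to $f$ at the points $Q^{-1}z_k/\ell_j \bmod \Z^d$, multiply by the weights, and transform back.
\item[] \textbf{Output:} The sum of these $L$ vectors and of $Df$.
\end{itemize}

\begin{remark}
The grids must be transformed separately. A single type III NUFFT on the union of the frequencies would have a cost governed by the largest frequency.
\end{remark}

\section{Approximation of the kernel by periodic grids}\label{sec:grids}

Until the proof of Theorem \ref{thm:grids}(i), constants depend only on $d$, $A$ and $s$. We write $b=2\sqrt d$ and $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. The parameters of the construction are integers
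\[
t\ge4,\qquad 0=i_0\le i_1\le\dots\le i_L=J,\qquad J\ge1.
\]
We put $h_j=2^{-i_j}$ and assume $\kappa h_1\le1$. The number $p$ is defined from $J$ as in Theorem \ref{thm:main}. An integer $n\ge d+1$ will be chosen below.

\subsection{Dyadic splitting}

Let $\chi_1$ be the convolution of the indicator of $[-3/2,3/2]$ with $n+1$ copies of the uniform density on a centered interval of length $1/(n+1)$. This classical cutoff \cite[Sections 1.3--1.4]{Ho} is of class $C^n$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. It satisfies $|\chi_1^{(k)}|\le(4n)^k$ for $0\le k\le n$. Put $\chi(x)=\chi_1(x_1)\cdots\chi_1(x_d)$ and
\[
G_i(x)=G(x)\big(\chi(2^{i-1}x)-\chi(2^ix)\big),\qquad 1\le i\le J.
\]
The function $G_i$ is supported in $\{2^{-i}\le|x|\le b2^{1-i}\}$. Let
\[
K_i=\sqrt d\,(A+4)(\kappa+n2^i).
\]

\begin{lemma}\label{lem:decay}
Let $\ell\ge2^{-i}$ and $\Lambda^*=(2\pi/\ell)Q\Z^d$. Then
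\[
\ell^{-d}\sum_{\xi\in\Lambda^*}|\hat G_i(\xi)|\;+\;e^n\,\ell^{-d}\!\!\sum_{\xi\in\Lambda^*,\,|\xi|>eK_i}\!\!|\hat G_i(\xi)|\ \le\ CJ2^{sJ}(\kappa+n)^d.
\]
\end{lemma}

\begin{proof}
By \eqref{hyp} and the Leibniz formula, the derivative of $G_i$ of order $k\le n$ along a coordinate axis is at most $CJ2^{sJ}((A+4)(\kappa+n2^i))^k$. Integrating by parts $0$ or $n$ times along the largest coordinate of $\xi$ gives
\[
|\hat G_i(\xi)|\le CJ2^{sJ}2^{-id}\min\big(1,(K_i/|\xi|)^n\big).
\]
Since $\ell K_i\ge1$, a ball of radius $r\ge K_i$ contains at most $C(\ell r)^d$ points of $\Lambda^*$. After multiplication by $\ell^{-d}$, the ball $|\xi|\le eK_i$ therefore contributes at most $CJ2^{sJ}(2^{-i}K_i)^d$. For $u\ge1$, the shell $e^uK_i<|\xi|\le e^{u+1}K_i$ contributes at most the same quantity times $e^{u(d-n)}$. We conclude with $\sum_{u\ge1}e^{u(d-n)}\le Ce^{-n}$ and $2^{-i}K_i\le C(\kappa+n)$.
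\end{proof}

\subsection{Definition of the grids}

We group the dyadic pieces as
\[
g_j(x)=\sum_{i_{j-1}<i\le i_j}G_i(x)=G(x)\big(\chi(x/h_{j-1})-\chi(x/h_j)\big),
\]
so that $g_j$ is supported in $\{|x|\le bh_{j-1}\}$ and
\begin{equation}\label{split}
G(x)=\sum_{j=1}^Lg_j(x)+G(x)\chi(x/h_L),\qquad |x|\le1.
\end{equation}
The periods are
\[
\ell_1=4vb,\qquad \ell_j=t\,vb\,h_{j-1}\quad(2\le j\le L).
\]
Let $\Lambda_j=\ell_jQ\Z^d$ and $g_j^{\rm per}(x)=\sum_{y\in\Lambda_j}g_j(x-y)$. Put $m_j=\lceil e\ell_jK_{i_j}/(2\pi)\rceil$. We denote by $\tilde g_j$ the trigonometric interpolant of $g_j^{\rm per}$ at $(2m_j+1)^d$ equispaced nodes of the centered period cube. On this cube $g_j^{\rm per}=g_j$, so the weights of $\tilde g_j$ are given by one FFT of samples of $g_j$. Finally, let $\Gt=\sum_j\tilde g_j$.

\begin{proposition}\label{prop:approx}
One can choose $n\le Cp$ so that, for all $Q$ and $v$,
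\[
\sum_{j=1}^L\|g_j^{\rm per}-\tilde g_j\|_\infty\le\frac\eps2,\qquad \sum_\nu|\hat\omega_\nu|\le\frac\eps2\,e^n.
\]
The size $M_j$ of the grid $\tilde g_j$ then satisfies
\begin{equation}\label{sizes}
M_1\le C(p/h_1)^d,\qquad M_j\le C(p\,t\,h_{j-1}/h_j)^d\quad(j\ge2).
\end{equation}
\end{proposition}

\begin{proof}
The Fourier coefficients of $g_j^{\rm per}$ are the numbers $\ell_j^{-d}\hat g_j(\xi)$. Interpolation moves each coefficient outside the grid onto a frequency of the grid. It therefore does not increase the sum of the moduli of the coefficients, and its error is at most twice the sum of the moduli of those that are moved. The moved frequencies satisfy $|\xi|>eK_{i_j}$. By Lemma \ref{lem:decay}, summed over $i$, the total error is at most $We^{-n}$ and $\sum|\hat\omega_\nu|\le W$, where
\[
W=CJ^22^{sJ}(\kappa+n)^d\le C\eps\,n^de^{dp}.
\]
Taking for $n$ a large enough multiple of $p$, rounded up, gives $We^{-n}\le\eps/2$. Since $\kappa\le1/h_j$, we have $m_j\le Cn\ell_j/h_j$, which is \eqref{sizes}.
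\end{proof}

\begin{remark}\label{rem:helm}
For $d=2,3$, the Helmholtz kernel of wavenumber $\kappa\ge1$ extends holomorphically to the polydisc of center $x$ and radius $\rho\le c|x|$. There it is bounded by $Ce^{C\kappa\rho}|x|^{2-d}(1+|\log|x||)$. Cauchy's estimates with $\rho=c|\beta|/(\kappa+|\beta|/|x|)$ give \eqref{hyp}, with $s=d-2$ and with $A$ independent of $\kappa$.
\end{remark}

\section{The correction matrix}\label{sec:coll}

For $x=z_k-z_l$, we define
\begin{equation}\label{defD}
D_{kl}=G(x)\chi(x/h_L)-\sum_{j=2}^L\ \sum_{y\in\Lambda_j\setminus\{0\}}g_j(x-y).
\end{equation}
The first grid needs no correction, because $|x-y|\ge4b-1>b$ for $y\in\Lambda_1\setminus\{0\}$. By \eqref{split}, $G(x)=\sum_jg_j^{\rm per}(x)+D_{kl}$. Proposition \ref{prop:approx} thus gives
\begin{equation}\label{entry}
|G(z_k-z_l)-\Gt(z_k-z_l)-D_{kl}|\le\eps/2\qquad\text{for all }k,l.
\end{equation}
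It remains to count and to find the non-zero terms of \eqref{defD}. We use a form of the lattice averaging lemma of \cite{Na,Ja}.

\begin{lemma}\label{lem:lattice}
For every Borel set $E\subset\R^d$ and every $\ell>0$,
\[
\E\,\#\{\nu\in\Z^d\setminus\{0\}:\ell vQ\nu\in E\}\le C|E|/\ell^d.
\]
\end{lemma}

\begin{proof}
By scaling, we may take $\ell=1$. The direction of $vQ\nu$ is uniform, and its length is independent of the direction and uniform in $[|\nu|,2|\nu|]$. Its density at $y$ is therefore at most $C|y|^{-d}$, and vanishes unless $|\nu|\le|y|$. At most $(3|y|)^d$ non-zero integer vectors satisfy this condition. The sum of the densities is thus bounded.
\end{proof}

Fix $j\ge2$ and put $w=vbh_{j-1}$, so that $\ell_j=tw$. The \emph{cell} of $z_k$ is $c_k=\lfloor Q^{-1}z_k/w\rfloor\in\Z^d$. We call $(k,l)$ a \emph{collision} at level $j$ if
\begin{equation}\label{collision}
|c_k-c_l-t\nu|_\infty\le1\qquad\text{for some }\nu\in\Z^d\setminus\{0\}.
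\end{equation}
Since $t\ge4$, the vector $\nu$ is unique.

\begin{proposition}\label{prop:coll}
If $\nu\ne0$ and $g_j(z_k-z_l-\ell_jQ\nu)\ne0$, then \eqref{collision} holds with this $\nu$. The number $X_j$ of collisions at level $j$ satisfies $\E X_j\le CN^2t^{-d}$. The collisions can be listed in $O(N\log N+X_j)$ operations.
\end{proposition}

\begin{proof}
The first claim holds because $g_j$ is supported in $\{|x|\le w\}$. Conversely, \eqref{collision} places the point $tbh_{j-1}\,vQ\nu$ in the ball of center $z_k-z_l$ and radius $4\sqrt d\,bh_{j-1}$. This ball is not random. By Lemma \ref{lem:lattice}, each pair is a collision with probability at most $Ct^{-d}$.

When listing the collisions, we must avoid enumerating the true neighbors ($\nu=0$), of which there may be $N^2$. Sort the points by the key $(c_k\bmod t,\ c_k)$. This groups the points into occupied cells, and the occupied cells into residue classes. For each occupied cell $c$ and each $e\in\{-1,0,1\}^d$, find the class of $c+e$ by binary search and run through its occupied cells $c'$. If $c'=c+e$, skip the whole cell in one step. Otherwise, output all pairs with $c_k=c$ and $c_l=c'$. Every collision is output once, and nothing else is output. At most $3^dN$ cells are skipped, and every other visited cell produces at least one collision.
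\end{proof}

\section{Complexity estimates}\label{sec:cost}

\subsection{Off-line cost}

The weights cost $O(N_\xi\log N_\xi)$ operations. Let $\mathcal P$ be the set of pairs $k\ne l$ with $|z_k-z_l|\le bh_L$. It contains the support of the first term of \eqref{defD}, and is found in $O(N\log N+\#\mathcal P)$ operations \cite{BSW}. Each collision contributes one value of some $g_j$. By Proposition \ref{prop:coll},
\begin{equation}\label{nnz}
\E\nnz(D)\le\#\mathcal P+CLN^2t^{-d},
\end{equation}
and the expected off-line cost is at most
\begin{equation}\label{off}
C\big(N_\xi\log N_\xi+LN\log N+\#\mathcal P+LN^2t^{-d}\big).
\end{equation}

\subsection{On-line cost}

We use the standard estimate for the NUFFT \cite{DR,PST}. For a grid of size $M$ and $N$ arbitrary points, a matrix whose entries are within $\zeta$ of $e^{\pm iz_k\cdot\xi_\nu}$ can be applied, as can its transpose, in $O(M\log M+N\log^d(1/\zeta))$ operations. We take $\zeta=e^{-n}/3$. The transforms then add an error of at most
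\[
3\zeta\sum_\nu|\hat\omega_\nu|\sum_l|f_l|\le\frac\eps2\sum_l|f_l|.
\]
Together with \eqref{entry}, this gives the required accuracy. The on-line cost is at most
\begin{equation}\label{on}
C\big(N_\xi\log N_\xi+LNp^d+\nnz(D)\big).
\end{equation}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The points lie in a cube of side $1$, and a cube of side $2^{-J}$ contains at most one of them. Hence $N\le2^{Jd}$, and we may choose
\[
i_1=\Big\lceil\frac{\log_2N}{d}\Big\rceil,\quad i_j=i_1+j-1,\quad L=J-i_1+1\le J,\quad t=\lceil4N^{1/d}\rceil.
\]
Then $\kappa h_1\le1$, and \eqref{sizes} gives $M_j\le CNp^d$ for every $j$. Since $bh_L\le\delta/2$, the set $\mathcal P$ is empty. The three claims follow from \eqref{entry} and \eqref{nnz}--\eqref{on}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grids}(i)]
Here $\kappa=0$. Put $R=N^\theta$ and choose
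\[
i_j=\Big\lceil\frac{\log_2(NR^{2j-1})}{d}\Big\rceil\quad(1\le j\le L),\qquad t=\lceil4(N/R)^{1/d}\rceil.
\]
Then $p=O(\log N)$, so the weights are polynomially bounded. We have $N^2t^{-d}\le NR$, and \eqref{sizes} gives $M_j\le CNRp^d$. The definition of $\theta$ reads $R^{(2L-1)(d-1)+d}=N$, whence $h_L^{d-1}\le R/N$. Two uniform points of $\Gamma$ are within distance $r$ with probability $O(r^{d-1})$, so $\E\#\mathcal P=O(NR)$. We conclude again by \eqref{nnz}--\eqref{on}.
\end{proof}

\begin{remark}
One may stop and redraw $(Q,v)$ whenever the number of collisions exceeds twice the bound on its mean. This takes at most two draws on average and makes the on-line cost a worst-case bound. The first exponents given by Theorem \ref{thm:grids} are the following.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $L=1$ & $L=2$ & $L=3$\\ \hline
Curve in $\R^2$ & $4/3$ & $6/5$ & $8/7$\\
Surface in $\R^3$ & $6/5$ & $10/9$ & $14/13$\\ \hline
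\end{tabular}
\end{center}
\end{remark}

\section{Lower bound for a fixed number of grids}\label{sec:lowgrids}

\subsection{Differences of boundary points}

The function $\Gt$ sees only differences of points. We first show that the differences of boundary points fill a volume.

\begin{lemma}\label{lem:diff}
If $U$ is a bounded open set with connected boundary, then $U-U\subset\partial U-\partial U$.
\end{lemma}

\begin{proof}
Suppose that $\partial U$ and $\partial U+w$ are disjoint, so that $w\ne0$. Maximizing $x\cdot w$ on $\overline U$ shows that the connected set $\partial U+w$ has a point outside $\overline U$. Since it misses $\partial U$, it lies entirely outside $\overline U$. Likewise, $\partial U$ lies outside $\overline U+w$. Thus $\overline U\cap(\overline U+w)=U\cap(U+w)$ is both compact and open, hence empty.
\end{proof}

\begin{lemma}\label{lem:density}
In the setting of Theorem \ref{thm:grids}, there are $r_0\in(0,1)$ and $c>0$ such that, for every Borel set $E\subset B_{r_0}$,
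\[
\Prob(z_1-z_2\in E)\ge c\int_E\frac{dw}{|w|}.
\]
\end{lemma}

\begin{proof}
The domain contains a ball $x_0+B_{2r_0}$. Let $0<|w|<r_0$, and let $\Pi$ be a two-dimensional subspace containing $w$. For $y\in\Pi^\perp$ with $|y|<r_0$, the section of the domain by the plane $x_0+y+\Pi$ contains the segment from $x_0+y$ to $x_0+y+w$. Take the component containing this segment and fill its holes. The result is a bounded simply connected planar domain, whose boundary is connected and contained in $\Gamma$. By Lemma \ref{lem:diff}, the plane meets $\Gamma\cap(\Gamma+w)$. Projecting on $\Pi^\perp$, we obtain $\mathcal H^{d-2}(\Gamma\cap(\Gamma+w))\ge c$.

Let $n_x$ be the unit normal at $x$, which is a Lipschitz function on $\Gamma$. The Jacobian of the map $(x,y)\mapsto x-y$ on $\Gamma\times\Gamma$ is
\[
\det(2I-n_xn_x^T-n_yn_y^T)^{1/2}=2^{(d-2)/2}\,|\sin\angle(n_x,n_y)|\le C|x-y|.
\]
The coarea formula, applied to the function $\mathbf 1_E(x-y)/|x-y|$, gives the result.
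\end{proof}

\subsection{A finite difference test}

Fix $\alpha,\eta>0$. In the rest of this section, constants may depend on $\Gamma$, $L$, $\alpha$ and $\eta$. Let $\Gt$ be a deterministic sum of $L$ grids with $\sum|\hat\omega_\nu|\le N^\alpha$. (If $\Gt$ is random, we argue on each realization.) Its periods $\ell_1\ge\dots\ge\ell_L$ and its period lattices $\Lambda_1,\dots,\Lambda_L$ are now arbitrary, and we put $\ell_{L+1}=0$. Define
\[
S=\{x\in B_{r_0}:|G(x)-\Gt(x)|>1\},\qquad\mu=\Prob(z_1-z_2\in S).
\]
By Lemma \ref{lem:density},
\begin{equation}\label{measS}
|S\cap B_\rho|\le C\rho\mu,\qquad 0<\rho\le r_0.
\end{equation}
Let $\mathcal S$ be the left-hand side in Theorem \ref{thm:grids}(ii), and put $R=\max(1,2\mathcal S/N)$. Then
\[
N_\xi\le NR,\qquad \mu\le R/N.
\]
In particular, the frequencies of the $j$-th grid have length at most $C(NR)^{1/d}/\ell_j$. Finally, set
\[
n=\lceil\alpha/\eta\rceil,\qquad r=\frac{r_0}{4L},\qquad\ell_*=\frac r{\sqrt d},\qquad h_*=\frac r{2(n+1)}.
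\]

The next lemma considers a scale $h$ that the first $j$ grids do not resolve. It shows that $\Gt$ must then be wrong either near the origin or near many periods of the remaining grids.

\begin{lemma}\label{lem:test}
Let $0\le j\le L$ and $0<h\le h_*$. Assume that $\ell_{j+1}\le\ell_*$ and, if $j\ge1$, that $h\le N^{-\eta}(NR)^{-1/d}\ell_j$. Then
\[
\mu\,\big(h^{1-d}+(\ell_{j+1}/h)^d\big)\ge c.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf e$, and a constant $\sigma\in(0,1/2)$ to be chosen. Draw $x$ uniformly in $B_{\sigma h}$. For each $i>j$, draw independently $y_i$ uniformly in $\Lambda_i\cap(2r\mathbf e+B_r)$. This set has at least $c\ell_i^{-d}$ elements, since the lattice cubes centered at its points cover $2r\mathbf e+B_{r/2}$. Write $\nabla_yu(x)=u(x)-u(x+y)$ and
\[
\mathcal D=(\nabla_{h\mathbf e})^n\prod_{i>j}\nabla_{y_i}.
\]
The operator $\mathcal D$ annihilates the grids of index $i>j$, by periodicity. The frequencies of the other grids satisfy $h|\xi|\le CN^{-\eta}$. Therefore
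\[
|\mathcal D\Gt(x)|\le2^LN^\alpha(CN^{-\eta})^n\le C.
\]

The nodes of $\mathcal D$ are the points
\[
x+uh\mathbf e+\sum_{i\in I}y_i,\qquad u\in\{0,\dots,n\},\quad I\subset\{j+1,\dots,L\}.
\]
They all lie in $B_{r_0}$. Those with $I\ne\emptyset$ have norm at least $r/2$, because $y_i\cdot\mathbf e\ge r$. Hence $\mathcal DG(x)=(\nabla_{h\mathbf e})^nG(x)+O(1)$. By homogeneity,
\[
(\nabla_{h\mathbf e})^nG(x)=h^{2-d}\,\big((\nabla_{\mathbf e})^nG\big)(x/h)=h^{2-d}\big(G(x/h)+O(1)\big).
\]
This also holds for $d=2$, since differences remove the additive constant. None of these bounds depends on $\sigma$, and $G(y)\to+\infty$ as $y\to0$. We can thus fix $\sigma$ so that $|\mathcal D(G-\Gt)(x)|>2^{n+L}$ almost surely. The moduli of the coefficients of $\mathcal D$ add up to at most $2^{n+L}$. So, almost surely, some node lies in $S$.

A node with $I=\emptyset$ lies in $B_{(n+1)h}$ and has density at most $Ch^{-d}$. By \eqref{measS}, it belongs to $S$ with probability at most $Ch^{1-d}\mu$. If $i\in I$, the density of $x+y_i$, and hence that of the node, is at most
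\[
Ch^{-d}\,(1+h/\ell_i)^d\,\ell_i^d\le C(1+\ell_{j+1}/h)^d.
\]
Such a node belongs to $S$ with probability at most $C(1+\ell_{j+1}/h)^d\mu$. The number of nodes is bounded and $h\le1$, so a union bound gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grids}(ii)}

We may assume $R\le N^\theta$, so that $\mu\le N^{\theta-1}$. Let $N$ be large, and let $j_0$ be the number of periods greater than $\ell_*$. If $j_0=0$, Lemma \ref{lem:test} with $j=0$ and $h=h_*$ gives $\mu\ge c$, which is impossible. Thus $j_0\ge1$.

For $j_0\le j\le L$, the lemma applies with
\[
h=h_j:=N^{-\eta}(NR)^{-1/d}\min(\ell_j,\ell_*).
\]
It shows that either
\begin{equation}\label{stop}
h_j^{d-1}\le CR/N,
\end{equation}
or $j<L$ and $\ell_{j+1}\ge c(N/R)^{1/d}h_j$. In the second case, $h_{j+1}\ge cN^{-\eta}R^{-2/d}h_j$. We start from $h_{j_0}=\ell_*N^{-\eta}(NR)^{-1/d}$ and reach \eqref{stop} after at most $L-1$ steps. Therefore
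\[
(CR/N)^{1/(d-1)}\ge cN^{-L\eta}N^{-1/d}R^{-(2L-1)/d}.
\]
Raising this to the power $d(d-1)$ gives
\[
R^{2L(d-1)+1}\ge cN^{1-d(d-1)L\eta}.
\]
For small $\eta$ and large $N$, this forces $R>1$, so that $\mathcal S=NR/2$. Since $\eta>0$ is arbitrary, the theorem follows. \qed

\section{Number of plane waves for a local correction}\label{sec:count}

We now prove Theorem \ref{thm:count}. Multiplying $\eps$ by a constant changes $\lambda$ by $O(1)$. It is thus enough to prove the lower bound for the $L^2$ error and the upper bound for the uniform error. We fix $\tau\in(0,1)$ and a radial function $\varphi\in C_c^\infty(B_1)$ of integral $1$.

\subsection{Level sets of a Fourier transform}

We need the sharp Remez inequality of Tikhonov and Yuditskii \cite[Theorem 1.1]{TY}. Let $F$ be a complex trigonometric polynomial of degree at most $n$. If $|F|\le1$ on $[-\pi,\pi)$ outside a set of measure at most $\gamma\in(0,2\pi)$, then $\|F\|_\infty\le T_{2n}(\sec(\gamma/4))$, where $T_{2n}$ is the Chebyshev polynomial.

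\begin{lemma}\label{lem:remez}
Let $u\in C^\infty(\R^d)$ be supported in $\overline{B_\sigma}$, with $\int u=1$. Then, for every $\lambda>0$,
\[
\big|\{\xi\in\R^d:|\hat u(\xi)|>e^{-\lambda}\}\big|\ge|B_1|(\lambda/\sigma)^d.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf e$. The function $F(x)=\hat u(x\mathbf e)$, $x\in\R$, is a Schwartz function with spectrum in $[-\sigma,\sigma]$, and $F(0)=1$. Let $E=\{|F|>e^{-\lambda}\}$. By Poisson summation,
\[
F_P(x)=\sum_{k\in\Z}F(P(x+2\pi k))
\]
is a trigonometric polynomial of degree at most $\sigma P$. As $P\to\infty$, the difference $F_P(x)-F(Px)$ tends to $0$ uniformly on $[-\pi,\pi]$. The Remez inequality gives
\[
1-o(1)\le\big(e^{-\lambda}+o(1)\big)\exp\Big(2\sigma P\operatorname{arccosh}\sec\frac{|E|}{4P}\Big).
\]
The right-hand side tends to $e^{-\lambda+\sigma|E|/2}$, so $|E|\ge2\lambda/\sigma$. It follows that
\[
\int_E|x|^{d-1}dx\ge\int_{-\lambda/\sigma}^{\lambda/\sigma}|x|^{d-1}dx.
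\]
Integrating over $\mathbf e$ gives the result in polar coordinates.
\end{proof}

\subsection{Lower bound}

We apply a mollified Laplacian to $\Gt$, which turns it into an almost local kernel of rank at most $N_\xi$. We then count dimensions by a trace argument, in the spirit of Landau's density theorem \cite{La}.

Let $\phi(x)=(\tau a)^{-d}\varphi(x/(\tau a))$ and $u=-\Delta\phi*\Gt$. The function $u$ is a combination of the same $N_\xi$ exponentials as $\Gt$. Let $e_0$ and $e_1$ be the restrictions of $\Gt-G$ to $B_a$ and to $(\Omega-\Omega)\setminus B_a$, extended by zero. Then $e_0\in L^1$ and $\|e_1\|_2\le\eps$. Since $-\Delta\phi*G=\phi$, at every $x$ with $x+B_{\tau a}\subset\Omega-\Omega$ we have
\[
u=u_0+u_1,\qquad u_0=\phi-\Delta\phi*e_0,\qquad u_1=-\Delta\phi*e_1.
\]
We have no bound on the size of $u_0$. However, it is smooth, it is supported in $\overline{B_{(1+\tau)a}}$, and its integral is $1$. By Lemma \ref{lem:remez}, the bounded set $\Sigma=\{|\hat u_0|>e^{-\lambda}\}$ satisfies
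\begin{equation}\label{Sigma}
|\Sigma|\ge|B_1|\Big(\frac\lambda{(1+\tau)a}\Big)^d.
\end{equation}
Moreover, by the definition of $\lambda$,
\begin{equation}\label{u1}
\|u_1\|_2\le C(\tau a)^{-2}\eps=C\tau^{-2}a^{-d/2}e^{-\lambda}.
\end{equation}

Let $\Omega'=\{y:y+\overline{B_{2a}}\subset\Omega\}$. Let $Z$ be the space of functions $f\in L^2(\Omega')$, extended by zero, such that $\int f(y)e^{-iy\cdot\xi_\nu}dy=0$ for all $\nu$. Its codimension is at most $N_\xi$, and $u*f=0$ for $f\in Z$. For such $f$, the function $u_0*f$ vanishes outside $\Omega$ and equals $-u_1*f$ on $\Omega$. If $(f_i)$ is an orthonormal basis of $Z$, Bessel's inequality gives
\begin{equation}\label{HS}
\sum_i\|u_0*f_i\|_2^2\le\sum_i\|u_1*f_i\|_2^2\le|\Omega'|\,\|u_1\|_2^2.
\end{equation}

Complete $(f_i)$ to an orthonormal basis of $L^2(\Omega')$ by at most $N_\xi$ functions $f_i'$. For every real $\xi$, Parseval's identity gives $\sum|\hat f_i(\xi)|^2+\sum|\hat f_i'(\xi)|^2=|\Omega'|$. By Plancherel's theorem,
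\[
\sum_i\|u_0*f_i\|_2^2\ge\frac{e^{-2\lambda}}{(2\pi)^d}\int_\Sigma\sum_i|\hat f_i|^2\ge e^{-2\lambda}\Big(\frac{|\Omega'||\Sigma|}{(2\pi)^d}-N_\xi\Big).
\]
Combining this with \eqref{Sigma}, \eqref{u1} and \eqref{HS}, we obtain
\[
N_\xi\ge\frac{|\Omega'|}{a^d}\bigg(|B_1|\Big(\frac\lambda{2\pi(1+\tau)}\Big)^d-\frac C{\tau^4}\bigg).
\]
As $a\to0$, we have $|\Omega'|\to|\Omega|$. Since $\lambda\to\infty$ and $\tau$ is arbitrary, the lower bound follows. \qed

\subsection{Upper bound}

We use an Ewald splitting with a window of Dolph--Chebyshev type. The part of the spectrum beyond the main band may be too large in the uniform norm to be discarded. We compress it with the following result of DeVore and Temlyakov \cite{DT}. Let $F$ be a trigonometric polynomial in $d$ variables, of degree at most $n$ in each, and let $W$ be the sum of the moduli of its coefficients. For every $m\ge1$, there is a trigonometric polynomial $F_m$ with at most $m$ terms such that
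\begin{equation}\label{DT}
\|F-F_m\|_\infty\le C_d\,W\,m^{-1/2}\big(1+\log^+(n^d/m)\big)^{1/2}.
\end{equation}

Fix a lattice $\Lambda$ of covolume $V$ that meets $X=\overline\Omega-\overline\Omega$ only at $0$. Constants may now depend on $\Omega$, $\Lambda$ and $\tau$. Let $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\Z\}$, and let
\[
G_\Lambda=\frac1V\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{e^{ix\cdot\xi}}{|\xi|^2}
\]
be the periodic Green's function. Its Laplacian equals $1/V$ outside $\Lambda$.

\paragraph{The non-periodic part.} The function $G-G_\Lambda$ has constant Laplacian near $X$, so it is real analytic there. By repeated averaging as in Section \ref{sec:grids}, we construct a cutoff equal to $1$ on $X$ and supported in a fixed small neighborhood of $X$, whose derivatives of order $k\le n$ are at most $(Cn)^k$. The product of the two functions has derivatives of order $n$ bounded by $(Cn)^n$. As in Lemma \ref{lem:decay}, $O(n^d)$ terms of its Fourier series on a large cube approximate it within $Cn^de^{-n}$. This is at most $\eps/2$ for some $n=O(\lambda+|\log a|)$. The number of terms is then $o((\lambda/a)^d)$.

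\paragraph{The main band.} Put $\rho=\lambda/(1-\tau)$, and define $\psi$ by
\[
\hat\psi(\xi)=\hat\varphi(\tau a\xi)\,\frac{\cos\big((1-\tau)\sqrt{a^2\,\xi\cdot\xi-\rho^2}\big)}{\cosh\lambda}.
\]
The cosine is an entire function of $\xi\in\mathbb C^d$, bounded by $\exp((1-\tau)(a|\operatorname{Im}\xi|+\rho))$. By the Paley--Wiener--Schwartz theorem, $\psi$ is a smooth function supported in $B_a$. It is radial and has integral $1$. For small $a$, the mean value property shows that $G_\Lambda*\psi-G_\Lambda$ equals the constant $(2dV)^{-1}\int|y|^2\psi(y)dy$ on $X\setminus B_a$. It therefore suffices to approximate
\[
G_\Lambda*\psi=\frac1V\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\hat\psi(\xi)}{|\xi|^2}e^{ix\cdot\xi}.
\]
We keep all the terms with $a|\xi|\le\rho$. Including the constant, their number is
\begin{equation}\label{head}
(1+o(1))\,V|B_1|\Big(\frac\lambda{2\pi(1-\tau)a}\Big)^d.
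\end{equation}

\paragraph{The remaining frequencies.} For $i\ge0$, consider the shell $2^i\rho<a|\xi|\le2^{i+1}\rho$. In the coordinates of $\Lambda$, its terms form a trigonometric polynomial of degree at most $C2^i\rho/a$. The cosine is at most $1$ in modulus on the shell, so $|\hat\psi|\le Ce^{-\lambda}(2^i\rho)^{-d}$ there. The sum $W_i$ of the moduli of the coefficients thus satisfies
\[
W_i\le Ce^{-\lambda}a^{2-d}(2^i\rho)^{-2}=C\eps\,a^{-d/2}4^{-i}\rho^{-2}.
\]
We apply \eqref{DT} with $m=\lfloor2^{-i}a^{-d}\rfloor$, and drop the shell if $m=0$. In both cases the error is at most
\[
CW_i\,2^{i/2}a^{d/2}(1+i+\log\rho)^{1/2}\le C\eps\,2^{-3i/2}\rho^{-2}(1+i+\log\rho)^{1/2}.
\]
Since $\rho\to\infty$, the sum of these errors is eventually below $\eps/2$. All the shells together use at most $2a^{-d}=o((\lambda/a)^d)$ terms.

The total number of plane waves is therefore given by \eqref{head}. Letting $\tau\to0$ and $V\to V(\Omega)$ completes the proof of Theorem \ref{thm:count}. \qed

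\subsection{Application to plane curves}

\begin{corollary}\label{cor}
Let $G$ be the planar Laplace kernel, and let the points be independent and uniform on a $C^2$ Jordan curve $\Gamma$. Let $e^{-\sqrt N}\le\eps\le1/N$ and $a>0$. Suppose that a sum of $N_\xi$ plane waves, with arbitrary complex weights and frequencies, satisfies $|(G-\Gt)(x-y)|\le\eps$ for all $x,y\in\Gamma$ with $|x-y|\ge a$. Then, for $N$ large enough,
\[
N_\xi+\E\,\#\{(k,l):|z_k-z_l|<a\}\ge c_\Gamma\,|\log\eps|^{2/3}N^{4/3}.
\]
\end{corollary}

\begin{proof}
Put $a_*=(|\log\eps|/N)^{2/3}$, which tends to $0$. If $a\ge a_*$, the expected number of close pairs is at least $cN^2a_*$, which is the required bound. Suppose that $a<a_*$, and let $\Omega$ be the interior of $\Gamma$. By Lemma \ref{lem:diff}, $\Gt$ is accurate on $(\Omega-\Omega)\setminus B_{a_*}$. Since $a_*\ge\eps^{2/3}$, we have $\log(a_*/\eps)\ge|\log\eps|/3$. Theorem \ref{thm:count} then gives
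\[
N_\xi\ge c\,|\log\eps|^2a_*^{-2}=c\,|\log\eps|^{2/3}N^{4/3}.\qedhere
\]
\end{proof}

\end{document}
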